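# Generalized Assignment with Strategic Bins: A Lower Bound for Deterministic Loser-Independent Mechanisms, and a Way Around It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generalized assignment problem without money, where values and sizes are public and each bin is an agent who may hide its compatibility with items. Fadaei and Bichler gave a randomized truthful $O(\ln(U/L))$-approximation, where $U$ and $L$ are the largest and smallest value densities. We ask what is possible without randomization. Call a mechanism *loser-independent* if deleting an unused item-bin edge never changes its assignment. We prove that every deterministic, truthful, loser-independent mechanism has worst-case ratio at least $U/L$, and $\Omega(m^{1/12})$ in terms of the number $m$ of items. The same holds for deterministic strongly group-strategyproof mechanisms. The hard markets have exponentially many bins, all but one of unit demand. The polynomial bound does not extend to all deterministic mechanisms: we give a deterministic polynomial-time $O(\log^2 m)$-approximation, for arbitrary values and sizes, that is truthful against hiding edges.

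## 1. Introduction

When payments are ruled out, a mechanism has few means of making honesty attractive. For unrestricted preferences, the Gibbard-Satterthwaite theorem leaves essentially only dictatorships [1, 2]. Procaccia and Tennenholtz proposed to work in structured domains and to pay for truthfulness with a bounded loss of welfare [3]. Dughmi and Ghosh identified such a domain for assignment problems: all values are public, and an agent controls only its edges in a compatibility graph [4].

Fadaei and Bichler studied the case in which the agents are the bins of a generalized assignment problem [5]. They obtained truthful $4$-approximations for two special cases and an $O(\ln(U/L))$-approximation in general. These mechanisms are randomized, and randomness does more in them than round a fractional solution. By withdrawing an item with a suitable probability, a mechanism can tune the expected value of a bin exactly.

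A deterministic mechanism has no such tool. We show that its power depends sharply on whether it may react to edges that it does not use.

### 1.1. Model

The problem, called GAP-BS in [5], has a set $J$ of $m$ items and a set $I$ of $n$ bins. The tuple $T$ of values $v_{ij}$, sizes $w_{ij}$ and capacities $C_i$ is public, and all these numbers are positive. The compatible pairs form an edge set $E\subseteq I\times J$, and the edges $E_i$ at bin $i$ are its private information. We write $U$ and $L$ for the largest and smallest density $v_{ij}/w_{ij}$ in $T$.

For a fixed $T$, a deterministic mechanism maps the reported edge set $E$ to a set $\mathcal M(E)\subseteq E$ of *used* edges. Let $u_i(E)$ be the value of the used edges at $i$, and let $\mathrm{val}(E)=\sum_i u_i(E)$. We consider the following properties, of which the first is always required.

*i.* (feasibility) Every item is assigned at most once, and the items assigned to bin $i$ have total size at most $C_i$.

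*ii.* (truthfulness) $u_i(E)\ge u_i(E')$ whenever $E'$ arises from $E$ by deleting edges of bin $i$.

*iii.* (loser-independence) $\mathcal M(E\setminus\{e\})=\mathcal M(E)$ for every $e\in E\setminus\mathcal M(E)$.

*iv.* (strong group-strategyproofness) No coalition of bins can report edge sets, not necessarily subsets of the true ones, so that no member loses and some member gains. Incompatible items are worth nothing.

Property *ii* is the truthfulness condition of [5]. The mechanism is a *$\rho$-approximation* on $T$ if $\mathrm{val}(E)\ge \mathrm{OPT}(E)/\rho$ for all $E$, where $\mathrm{OPT}(E)$ is the largest value of a feasible assignment within $E$.

### 1.2. Discussion of the Assumptions

The known lower bounds for GAP-BS are $2$ for deterministic and about $1.09$ for randomized truthful mechanisms [4, 5]. Both come from a matching market with two bins and two items. The earlier deterministic upper bounds that we know of are polynomial. Serving only the bin with the most valuable feasible bundle gives ratio $n$. The greedy mechanism of Fotakis et al. gives $\min\{m,d+1\}$ when bundles have at most $d$ items [6].

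Loser-independence takes its name from a similar condition of Chekuri and Gamzu [7]. In matching theory it appears as the irrelevance of rejected contracts [8]. With fixed tie-breaking, it holds for the greedy matching mechanism of [4], for serial dictatorships, and for rules that optimize over a fixed family of assignments. Both fractional algorithms of [5] also have it, in the sense that deleting an edge with $x_{ij}=0$ changes nothing.

The condition is a relative of non-bossiness, whose link to group-strategyproofness is classical [9]. Babaioff and Manaker Morag characterize truthful, non-bossy and neutral mechanisms for private preferences [10]. Their characterization does not apply here, since our mechanisms know the values and need not treat items symmetrically.

When the *items* are the agents, Chen et al. give a randomized constant-factor mechanism [11]. For special cases of that model, Colini-Baldeschi et al. give deterministic group-strategyproof mechanisms [12]. They use the weaker notion in which every member of a coalition must gain, and our lower bound does not cover that notion. Cembrano et al. recently obtained a randomized logarithmic approximation for a multi-demand version of the problem [13].

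### 1.3. Results and Technique

Our first result (Theorem 1) is a lower bound for deterministic mechanisms that satisfy *ii* and *iii*, or satisfy *iv*. For all $1\le\rho<R$, we construct a market with $U/L\le R$ on which no such mechanism is a $\rho$-approximation, whatever its running time. The logarithmic dependence on $U/L$ in [5] thus becomes at least linear. Taking $R=2\rho$ gives the bound $\Omega(m^{1/12})$. The number of bins is exponential in $m$, so we claim no polynomial bound in $n$.

The proof needs no characterization of mechanisms. A tournament argument shows that most unit-demand bins can be refused only a limited number of items. We use such bins to take small items, one at a time, from the only multi-demand bin. Meanwhile, another unit-demand bin keeps a large item that the multi-demand bin could obtain by hiding edges. Eventually hiding becomes profitable.

Our second result (Theorem 2) is a deterministic polynomial-time $O(\log^2m)$-approximation that satisfies *ii*. We do not claim that it resists reports of false edges. It first selects a set of bins by maximizing supermodular functions. This step adapts the principal partition [14], a form of which underlies the egalitarian matching rule of Bogomolnaia and Moulin [15], and it uses a lattice argument of Topkis [16]. Each selected bin then receives its best bundle from a menu computed without it. The menus come from logarithmically many greedy $b$-matchings; a reduction to logarithmically many $b$-matching problems also appears in [13].

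## 2. Loser-Independent Mechanisms

Fix $1\le\rho<R$. Let $\theta=5\rho$, and choose an integer $q$ with
$$q\ge 30\rho^2R\qquad\text{and}\qquad q\Big(\frac1\rho-\frac1R\Big)\ge12\rho. \tag{1}$$
Let $\Lambda$ be the set of integers $l$ with $q/R\le l\le q-1$. By (1), $\Lambda$ is nonempty, and
$$2\theta(2q+1)\le 30\rho q\le lq/\rho\qquad\text{for all } l\in\Lambda. \tag{2}$$

### 2.1. The Market

There is a set $F$ of $q^2$ *small* items and, for each $l\in\Lambda$, a set $X_l$ of $4q^3$ *large* items. Hence $m\le5q^4$. The bins are of two kinds.

- **The main bin $a$.** The $k$-th small item has value and size $1+2^{-k-2}$. Thus $|S|\le v_a(S)<|S|+\frac14$ for every $S\subseteq F$. The capacity is $C_a=v_a(F)$. The items of $X_l$ have size $C_a$ and distinct values in $(lq+\frac14,\,lq+\frac12)$.
- **The clones.** There are $N=q+2^{m+1}4^{m+2}(4m)^q$ identical bins of capacity $2\theta$. For a clone, the size of each item equals its value. These values are distinct and lie in $(\theta,2\theta)$, and every large item is worth more than every small item.

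A clone can hold at most one item. The main bin can hold either a set of small items or one large item. An item of $X_l$ has density between $l/q\ge1/R$ and $1$ for the main bin, and all other densities equal $1$. Therefore $U/L\le R$.

Through Lemma 5, we suppose that $\mathcal M$ is a deterministic, truthful, loser-independent $\rho$-approximation on this market. We write $cy$ for the edge $(c,y)$, write $aS$ for the edges from $a$ to an item set $S$, and use $+$ for union. Let $P$ be an edge set and let $c$ be a clone with no edge in $P$. We say that item $y$ is *refused to $c$ at $P$* if $cy\notin\mathcal M(P+cy)$. In that case $\mathcal M(P+cy)=\mathcal M(P)$.

### 2.2. Unit-Demand Bins

A single clone may contribute too little for the approximation guarantee to protect it. A mechanism might therefore try to serve clones only when many of them are present. Our first lemma limits this possibility.

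**Lemma 1.** *Let $P$ be an edge set and let $r$ be a positive integer with $r\theta>\rho\cdot\mathrm{val}(P)$. Among the clones with no edge in $P$, fewer than $4^m$ are refused $r$ or more items at $P$.*

*Proof.* Suppose not. Then $r\le m$, and by the pigeonhole principle there is a set $G_0$ of $2^m$ clones that are all refused the same items $z_1,\dots,z_r$. We number these items in decreasing order of value to the clones.

Starting with $P_0=P$, we construct edge sets $P_t$ and sets of clones $G_t$, for $t=0,\dots,r$, such that:

- $P_t=P+c_1z_1+\dots+c_tz_t$ for distinct clones $c_1,\dots,c_t$, and $\mathcal M(P_t)=\mathcal M(P)$;
- $|G_t|\ge2^{r-t}-1$, no clone of $G_t$ has an edge in $P_t$, and each of them is refused $z_{t+1},\dots,z_r$ at $P_t$.

Let $t<r$ and $z=z_{t+1}$. For distinct $c,d\in G_t$, draw an arc $c\to d$ if some $y\in\{z_{t+2},\dots,z_r\}$ is not refused to $d$ at $P_t+cz$.

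Consider such an arc. On $P_t+cz+dy$, clone $d$ gets $y$. Clone $c$ gets $z$, since otherwise deleting $cz$ would show that $y$ is not refused to $d$ at $P_t$. Now add the edge $dz$. By truthfulness, $d$ gets $y$ or $z$. If it got $z$, deleting the unused edges $cz$ and $dy$ would show that $z$ is not refused to $d$ at $P_t$. Hence $dz$ is unused, and
$$c\text{ gets }z\text{ on }P_t+cz+dz+dy. \tag{3}$$

Suppose that also $d\to c$, through an item $y'$. On $P_t+cz+cy'+dz+dy$, clone $c$ can obtain $z$ by hiding $cy'$, by (3). Since $z$ is better than $y'$, truthfulness gives $z$ to $c$. By symmetry it also gives $z$ to $d$, which is infeasible.

Thus each pair carries at most one arc, and some $c\in G_t$ has at most $(|G_t|-1)/2$ outgoing arcs. Let $c_{t+1}=c$, and let $G_{t+1}$ consist of the other clones of $G_t$ to which $c$ has no arc. Both conditions then hold for $t+1$.

At the end, $\mathrm{OPT}(P_r)>r\theta>\rho\cdot\mathrm{val}(P_r)$, a contradiction. ∎

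A clone that takes a small item might cause another clone to lose a large one. The next lemma shows that two clones cannot both do this to each other.

**Lemma 2.** *Let $c$ and $d$ be distinct clones with no edge in $P$, let $x$ be a large item refused to neither at $P$, and let $y$ be a small item. Suppose that $c$ gets $y$ on $P+dx+cy$ and $d$ gets $y$ on $P+cx+dy$. Then $d$ gets $x$ on the first edge set, or $c$ gets $x$ on the second.*

*Proof.* Consider $P+dx+dy+cy$. If $d$ got $y$, it would still get $y$ after the unused edge $cy$ is deleted. It could then obtain the better item $x$ by hiding $dy$. So $dy$ is unused, and the assignment equals $\mathcal M(P+dx+cy)$.

If $d$ does not get $x$ in this assignment, we may delete $dx$ and conclude that $c$ gets $y$ on $P+cy+dy$. Symmetrically, if $c$ does not get $x$ on $P+cx+dy$, then $d$ gets $y$ on $P+cy+dy$. These conclusions cannot both hold. ∎

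### 2.3. Lower Bound for GAP-BS

Let $l\in\Lambda$ and $x\in X_l$. A *configuration for $x$* is a triple $(Q,S,G)$ in which:

- $Q$ is a set of at most $2q$ edges of clones, and $S\subseteq F$;
- $G$ is a nonempty set of clones with no edge in $Q$;
- every $d\in G$ gets $x$ on $Q+aS+ax+dx$.

**Lemma 3.** *Every configuration $(Q,S,G)$ for $x\in X_l$ has $|S|>lq$.*

*Proof.* Take $d\in G$. On $Q+ax+dx$ the optimum exceeds $lq$, while by (2) the clones together receive at most $lq/\rho$. So the main bin gets $x$.

By truthfulness, the main bin receives value at least $v_{ax}>lq+\frac14$ on $Q+aS+ax+dx$. There $x$ goes to $d$, so this value comes from $S$. Since $v_a(S)<|S|+\frac14$, the claim follows. ∎

We now find a configuration in which $S$ is only slightly larger than Lemma 3 requires. The mechanism could adapt the main bin's bundle to the large item that a clone holds. To prevent this, we let clones hold one item from every $X_l$ at once.

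**Lemma 4.** *For some $l\in\Lambda$ and $x\in X_l$ there is a configuration with $|Q|<q$, $|S|\le(l+1)q$ and $|G|\ge4^{m+2}(4m)^q$.*

*Proof.* Choose distinct clones $(d_l)_{l\in\Lambda}$ uniformly at random. Independently, choose each $x_l\in X_l$ uniformly at random. Let $E=aF+\{d_lx_l:l\in\Lambda\}$.

Fix $l$, condition on all choices except $d_l$ and $x_l$, and let $P=E\setminus\{d_lx_l\}$. We have $\mathrm{val}(P)\le C_a+2\theta q\le2q^2$, so Lemma 1 applies with $r=q^2$. The edge $d_lx_l$ is therefore unused with probability at most
$$\frac{4^m}{N-q}+\frac{q^2}{4q^3}\le\frac1{2q}.$$
By the union bound, all the clone edges are used with probability at least $1/2$. Hence there is a fixed $S\subseteq F$ for which the following event has probability at least $2^{-m-1}$: all the clone edges are used, and the main bin gets exactly $S$.

Since $\mathrm{OPT}(E)\ge q^2$, inequality (1) gives
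$$v_a(S)\ge q^2/\rho-2\theta q\ge q^2/R+2q.$$
So $l=\lceil|S|/q\rceil-1$ belongs to $\Lambda$, and $lq<|S|\le(l+1)q$.

For this $l$, fix all choices except $d_l$ so that the event keeps conditional probability at least $2^{-m-1}$. Let $x=x_l$, let $Q$ consist of the other clone edges, and let $G$ be the set of choices of $d_l$ for which the event occurs. Then $|G|\ge(N-q)2^{-m-1}=4^{m+2}(4m)^q$.

Let $d\in G$. Deleting the unused edges of the main bin shows that, on $Q+aS+dx$, the main bin gets $S$ and $d$ gets $x$. After $ax$ is added, truthfulness gives the main bin value at least $v_a(S)\ge lq+1>v_{ax}$. As $x$ would fill the bin, the edge $ax$ is unused. Thus $d$ still gets $x$. ∎

**Lemma 5.** *Let $(Q,S,G)$ be a configuration for $x\in X_l$ with $|Q|<2q$ and $|G|\ge4^{m+2}$. Then there is a configuration $(Q',S',G')$ for $x$ with $|Q'|=|Q|+1$, $|S'|=|S|-1$ and $|G'|\ge|G|/(4m)$.*

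*Proof.* Let $P=Q+aS+ax$. For $d\in G$, inequality (2) and Lemma 3 give
$$\mathrm{val}(P+dx)\le v_a(S)+lq\le2|S|.$$
Apply Lemma 1 to $P+dx$ with $r=\lceil|S|/2\rceil$. It shows that fewer than $4^m$ clones of $G\setminus\{d\}$ are refused $|S|/2$ or more items at $P+dx$.

Call a pair $\{c,d\}\subseteq G$ *good* if $c$ is refused fewer than $|S|/2$ items at $P+dx$, and $d$ is refused fewer than $|S|/2$ items at $P+cx$. The number of good pairs is at least
$$\binom{|G|}2-4^m|G|\ge\frac{|G|^2}4.$$
For a good pair, some $y\in S$ is refused in neither case. By Lemma 2, we can name the two clones so that, on $P+dx+cy$, clone $d$ gets $x$ and clone $c$ gets $y$. Label the pair with $(c,y)$.

There are at most $m|G|$ labels, so some label $(c,y)$ appears on at least $|G|/(4m)$ pairs. Let $G'$ be the set of partners of $c$ in these pairs. For $d\in G'$, the edge $ay$ is unused on $P+dx+cy$, so $d$ still gets $x$ when that edge is deleted. Hence $(Q+cy,\,S\setminus\{y\},\,G')$ is a configuration. ∎

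Starting from Lemma 4 and applying Lemma 5 exactly $q$ times, we reach a configuration with $|S|\le lq$. This contradicts Lemma 3, so $\mathcal M$ does not exist. A standard argument extends the conclusion to coalitions.

**Lemma 6.** *On this market, every deterministic strongly group-strategyproof mechanism is truthful and loser-independent.*

*Proof.* Truthfulness follows by considering coalitions of one bin. For loser-independence, note that every bin of the market has distinct values for distinct feasible bundles.

Let $e\in E_i$ be unused, and let $E'=E\setminus\{e\}$. Truthfulness gives $u_i(E)\ge u_i(E')$. A bin with true edges $E'_i$ can report $E_i$ and obtain $u_i(E)$, so the reverse inequality also holds. Thus $i$ gets the same bundle on $E$ and $E'$.

If another bin $k$ got different bundles, it would strictly prefer one of them. The coalition $\{i,k\}$ could then deviate profitably from the edge set on which $k$ gets less. ∎

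Combining these lemmas gives our first result.

**Theorem 1.** *For all $1\le\rho<R$ there is a GAP-BS market with $U/L\le R$, in which all bins but one can hold only one item, such that no deterministic $\rho$-approximation is*

1. *truthful and loser-independent, or*
2. *strongly group-strategyproof.*

*The market has $2^{O(m)}$ bins. For $R=2\rho$ it can be chosen with $m=O(\rho^{12})$ items. Hence, when the number of bins is unrestricted, both classes of deterministic mechanisms have worst-case ratio $\Omega(m^{1/12})$.*

For the bound on $m$, observe that $q=\lceil60\rho^3\rceil$ satisfies (1) when $R=2\rho$. Other values of $m$ are covered by adding items that no bin reports.

## 3. A Deterministic Truthful Mechanism for GAP-BS

We now allow the mechanism to react to unused edges. Discard all pairs with $w_{ij}>C_i$, and scale the sizes of each bin so that $C_i=1$. Both operations depend only on $T$. Let $\delta_{ij}=v_{ij}/w_{ij}\ge v_{ij}$ denote the density after scaling. If no reported edge remains, we assign nothing.

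For a set $S$ of bins, let $\mu(S)$ be the largest value of a matching in $E$ between $S$ and the items.

### 3.1. Selecting the Bins

A *level* is an integer power of $2$, possibly with a negative exponent. For a level $\tau$ and $S\subseteq I$, define
$$f_\tau(S)=\sum_{j\in J}\max\{v_{ij}: i\in S,\ (i,j)\in E,\ \delta_{ij}\ge\tau\},$$
where an empty maximum is $0$. Further, let
$$h_\tau(S)=\sum_{t\ge0}\frac{f_{2^t\tau}(S)}{2^t\tau},\qquad g_\tau(S)=|S|-h_\tau(S).$$

The functions $f_\tau$ and $h_\tau$ are nondecreasing and submodular, so $g_\tau$ is supermodular. Its maximizers are therefore closed under union. Let $O_\tau$ be the largest maximizer, and let $Y_\tau=I\setminus O_\tau$. Informally, the bins in $O_\tau$ compete for too few items to obtain value about $\tau$ each.

> **Algorithm 1: Selection.**
> 1. Call a level $\tau$ *eligible* if $\tau|Y_\tau|\ge\mu(O_\tau)$.
> 2. Choose the eligible level with the largest *score* $\tau|Y_\tau|$, breaking ties in favor of the higher level.
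> 3. **Return** $\tau$ and $Y=Y_\tau$.

For $\tau>\max\delta_{ij}$ we have $Y_\tau=\emptyset$. For $\tau<\min v_{ij}/n$, the set $O_\tau$ consists of the bins without edges, so $\tau$ is eligible and has positive score. Only the highest of these low levels can be chosen. The algorithm is thus well defined, and the number of levels it must examine is polynomial in the input length.

Below, $E'$ arises from $E$ by deleting edges of one bin $i$, and primes mark objects computed from $E'$.

**Lemma 7.** *For every level $\tau$:*

*(a) $Y_{2\tau}\subseteq Y_\tau$.*

*(b) If $i\in Y'_\tau$, then $Y_\tau=Y'_\tau$.*

*(c) If $i\notin Y_\tau$, then $Y_\tau\subseteq Y'_\tau$.*

*(d) $f_\tau(S)>\tau|S|/2$ for every nonempty $S\subseteq Y_\tau$.*

*(e) $f_\tau(O_\tau)-f_\tau(S)\le\tau|O_\tau\setminus S|$ for every $S\subseteq O_\tau$.*

*Proof.* We use the following argument twice. Suppose that $A$ maximizes a supermodular function $\varphi$, that $B$ is the largest maximizer of $\psi$, and that $\psi-\varphi$ is at least as large at $A\cup B$ as at $B$. Then
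$$\psi(A\cup B)-\psi(B)\ge\varphi(A\cup B)-\varphi(B)\ge\varphi(A)-\varphi(A\cap B)\ge0,$$
and so $A\subseteq B$.

(a) Take $\varphi=g_\tau$ and $\psi=g_{2\tau}$. The difference $\psi-\varphi=f_\tau/\tau$ is nondecreasing.

(b) We have $g_\tau\le g'_\tau$, with equality on sets that avoid $i$. As $O'_\tau$ avoids $i$, it also maximizes $g_\tau$. Every maximizer of $g_\tau$ then maximizes $g'_\tau$, and so lies in $O'_\tau$.

(c) By (b), both $O_\tau$ and $O'_\tau$ contain $i$. Among sets containing $i$, the difference $g_\tau-g'_\tau$ is nondecreasing, because the extra edges of $i$ raise each maximum by no more when further bins are present. Take $\varphi=g'_\tau$ and $\psi=g_\tau$.

(d) Since $g_\tau(O_\tau\cup S)<g_\tau(O_\tau)$, we have
$$|S|<h_\tau(O_\tau\cup S)-h_\tau(O_\tau)\le h_\tau(S)\le 2f_\tau(S)/\tau.$$

(e) Since $g_\tau(S)\le g_\tau(O_\tau)$, we have
$$(f_\tau(O_\tau)-f_\tau(S))/\tau\le h_\tau(O_\tau)-h_\tau(S)\le|O_\tau\setminus S|.$$ ∎

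It follows that a selected bin which reveals more edges stays selected and acquires no new competitors.

**Lemma 8.** *Let Algorithm 1 return $(\tau,Y)$ on $E$ and $(\tau',Y')$ on $E'$. If $i\in Y'$, then $i\in Y\subseteq Y'$.*

*Proof.* Let $\sigma\le\tau'$ be a level. By Lemma 7(a,b), $O_\sigma=O'_\sigma$ and this set avoids $i$. So $\sigma$ has the same score and eligibility under $E$ and $E'$. Hence $\tau\ge\tau'$, and $Y\subseteq Y_{\tau'}=Y'$.

Suppose that $i\notin Y$. Then $\tau>\tau'$, and Lemma 7(c) gives
$$\tau|Y'_\tau|\ge\tau|Y_\tau|\ge\mu(O_\tau)\ge\mu'(O'_\tau).$$
So $\tau$ is eligible under $E'$. Its score there is at least $\tau|Y_\tau|\ge\tau'|Y_{\tau'}|=\tau'|Y'|$. This contradicts the choice of $\tau'$. ∎

The next lemma, proved in the Appendix, bounds the optimum in terms of the selected bins. Let $\nu=\min\{n,m\}$ and $H=\lceil\log_2\nu\rceil+1$.

**Lemma 9.** *The output of Algorithm 1 satisfies $\mathrm{OPT}(E)\le(4H+3)\,(\tau|Y|+\mu(Y))$.*

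### 3.2. Assigning the Items

Fix an order of all pairs $(i,j)$ by nonincreasing value, independently of the reports. Let $K=\lceil\log_9m\rceil+1$.

For a set $Y$ of bins, we define an auxiliary process $\mathrm{Run}(Y)$ with rounds $s=0,\dots,K-1$. Round $s$ consists of two passes, numbered $2s$ and $2s+1$. Each of them scans, in the fixed order, all pairs with $w_{ij}\le9^{-s}$.

Initially all items are free. At step $(p,i,j)$ of pass $p$, bin $i$ *reserves* item $j$ if:

- $i\in Y$ and $(i,j)\in E$;
- $j$ is free;
- $i$ has so far reserved fewer than its *quota* of $4\cdot3^p$ items in pass $p$.

A reserved item never becomes free again. Summing the quotas shows that a bin reserves fewer than $2\cdot3^p$ items before pass $p$.

Item $j$ is *open to $i$ in round $s$* if $(i,j)\in E$, $w_{ij}\le9^{-s}$, and $j$ is free at step $(2s,i,j)$ of $\mathrm{Run}(Y\setminus\{i\})$.

> **Algorithm 2: Assignment.**
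> 1. Compute $Y$ by Algorithm 1.
> 2. **For each** $i\in Y$ and each round $s$, let $B_{is}$ consist of the first $9^s$ items open to $i$ in round $s$, or of all of them if there are fewer.
> 3. Give each $i\in Y$ the most valuable of its bundles $B_{is}$. The other bins get nothing.

The reservations serve only to keep these bundles apart. To see that they do, we compare runs with different sets of bins.

**Observation 1.** *Let $Y^-\subseteq Y$. At every step:*

*(a) Each item reserved in $\mathrm{Run}(Y^-)$ is reserved in $\mathrm{Run}(Y)$.*

*(b) In each pass, each bin of $Y^-$ has reserved at least as many items in $\mathrm{Run}(Y^-)$ as in $\mathrm{Run}(Y)$.*

*(c) Suppose that $Y^-=Y\setminus\{k\}$ and that $k$ has so far reserved $b$ items in $\mathrm{Run}(Y)$. Then at most $b$ items are reserved only in $\mathrm{Run}(Y)$, and each excess in (b) is at most $b$.*

*Proof.* We prove (a) and (b) together by induction on the steps. If $i$ reserves $j$ in $\mathrm{Run}(Y^-)$, then by (b) it is below its quota in $\mathrm{Run}(Y)$. So $j$ is reserved there by the end of the step, which preserves (a).

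If $i\in Y^-$ reserves $j$ in $\mathrm{Run}(Y)$ while its two counts are equal, then by (a) it also reserves $j$ in $\mathrm{Run}(Y^-)$. This preserves (b).

For (c), count all reservations. The number of items reserved only in $\mathrm{Run}(Y)$, plus the sum of all excesses, equals $b$. ∎

In particular, every item that a bin reserves in pass $2s$ of $\mathrm{Run}(Y)$ is open to it in round $s$.

**Lemma 10.** *Algorithm 2 returns a feasible assignment.*

*Proof.* A bundle $B_{is}$ has at most $9^s$ items of size at most $9^{-s}$, so it fits.

Suppose that $j\in B_{is}\cap B_{kt}$ with $i\ne k$, and that step $(2s,i,j)$ precedes step $(2t,k,j)$. Then $s\le t$, and $j$ is free in $\mathrm{Run}(Y\setminus\{k\})$ until the later step. So in that run, $i$ has exhausted its quota at step $(2s,i,j)$. If $s<t$, the same holds at step $(2s+1,i,j)$.

*Case I: $s=t$.* Consider $\mathrm{Run}(Y)$ just before step $(2s,i,j)$. Each of $i$ and $k$ has reserved fewer than $9^s$ items in the current pass, because those items are open to it and precede $j$. So $k$ has reserved fewer than $3\cdot9^s$ items in total. By Observation 1(c), $i$ has reserved fewer than $4\cdot9^s$ items in the current pass of $\mathrm{Run}(Y\setminus\{k\})$. This is below its quota, a contradiction.

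*Case II: $s<t$.* In pass $2s+1$ of $\mathrm{Run}(Y\setminus\{k\})$, bin $i$ reserves $12\cdot9^s$ items that precede $j$. In that run, all of them are free at the end of pass $2s$. At the same moment, $k$ has reserved fewer than $6\cdot9^s$ items in $\mathrm{Run}(Y)$. By Observation 1(c), more than $6\cdot9^s$ of the $12\cdot 9^s$ items are then free in $\mathrm{Run}(Y)$, and hence in $\mathrm{Run}(Y\setminus\{i\})$. They are open to $i$ in round $s$, which contradicts $j\in B_{is}$. ∎

**Lemma 11.** *Algorithm 2 is truthful.*

*Proof.* Suppose that bin $i$ hides edges, so that $E$ and $Y$ become $E'$ and $Y'$. If $i$ is not selected under $E'$, it gets nothing. Otherwise $i\in Y\subseteq Y'$ by Lemma 8.

The runs on $Y\setminus\{i\}$ and $Y'\setminus\{i\}$ do not depend on the edges of $i$. By Observation 1(a), every item open to $i$ in round $s$ under $E'$ is also open in that round under $E$. Since $B_{is}$ is a most valuable set of at most $9^s$ open items, hiding cannot increase its value. ∎

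The last lemma is also proved in the Appendix.

**Lemma 12.** *The value $V$ obtained by Algorithm 2 satisfies $\mu(Y)\le5V$ and $\tau|Y|\le1008KV$.*

Lemmas 9 and 12 give $\mathrm{OPT}(E)\le(4H+3)(1008K+5)V$. A rational submodular function given by an oracle can be minimized in polynomial time [17], and $n$ further minimizations give its largest minimizer. So each $O_\tau$ is computable in polynomial time, as are the matchings and the runs. Together with Lemmas 10 and 11, this proves our second result.

**Theorem 2.** *There is a deterministic mechanism for GAP-BS that is truthful against hiding edges and has approximation ratio $O(\log(2\min\{n,m\})\cdot\log(2m))$ for arbitrary values and sizes. On rational inputs it runs in polynomial time.*

It remains open whether a deterministic truthful mechanism can achieve a constant ratio. By Theorem 1, such a mechanism would have to react to edges that it does not use. We also do not know whether a deterministic polylogarithmic ratio is possible when individual bins may report false edges.

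## Appendix

**Proof of Lemma 9.** Let $Z=\tau|Y|+\mu(Y)$. Since $\tau$ is eligible,
$$\mu(I)\le\mu(O_\tau)+\mu(Y)\le Z.$$
An eligible level has score at most $\tau|Y|$, and an ineligible level has score below $\mu(I)$. Hence $\sigma|Y_\sigma|\le Z$ for every level $\sigma$.

Let $\sigma_0$ be the level in $(Z/(2\nu),\,Z/\nu]$. Write $\sigma_t=2^t\sigma_0$ and $O^t=O_{\sigma_t}$. Since $\sigma_H>Z$, we have $O^H=I$. By Lemma 7(a), the sets $D_0=O^0$ and $D_t=O^t\setminus O^{t-1}$, for $1\le t\le H$, partition the bins. For $t\ge1$ we have $D_t\subseteq Y_{\sigma_{t-1}}$, and so
$$\sigma_t|D_t|\le2Z. \tag{4}$$

Fix an optimal assignment. Call its edge $(i,j)$, with $i\in D_t$, *sparse* if $\delta_{ij}<\sigma_t$, and *dense* otherwise.

A bin in $D_t$ obtains at most $\sigma_t$ from sparse edges, and at most $\nu$ bins are nonempty. By (4), the sparse edges contribute at most $\nu\sigma_0+2HZ\le(2H+1)Z$.

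For the dense edges, fix an item $j$. Let $p_t$ be its term in $f_{\sigma_t}(O^t)$. For $t\ge1$, let $p_t^-$ be its term in $f_{\sigma_t}(O^{t-1})$, so that $p_t^-\le\min\{p_{t-1},p_t\}$. A dense edge at $j$ has value at most
$$\max_{0\le t\le H}p_t\le p_0+\sum_{t=1}^H(p_t-p_t^-).$$
Summing over the items and using Lemma 7(e) and (4), we see that the dense edges contribute at most $f_{\sigma_0}(O^0)+2HZ$.

It remains to bound $f_{\sigma_0}(O^0)$. Take a matching of value $\mu(O^0)$, and let $A\subseteq O^0$ be its set of at most $\nu$ bins. An edge from $O^0\setminus A$ to an item is worth no more than the matching obtains from that item, since otherwise the matching could be improved. Thus $f_{\sigma_0}(O^0\setminus A)\le\mu(O^0)\le Z$. Lemma 7(e) now gives $f_{\sigma_0}(O^0)\le Z+\nu\sigma_0\le2Z$.

Adding the two contributions yields $\mathrm{OPT}(E)\le(4H+3)Z$. ∎

**Proof of Lemma 12.** Write $u_i$ for the value that bin $i$ receives. If item $j$ is reserved in pass $0$ of $\mathrm{Run}(Y)$, let $\pi_j$ be its value to the reserving bin. Otherwise let $\pi_j=0$. In that pass, bin $i$ reserves at most four items. Each is open to it in round $0$, and so is worth at most $u_i$. Hence $\sum_j\pi_j\le4V$.

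Consider $(i,j)\in E$ with $i\in Y$. Either $j$ is open to $i$ in round $0$, or by Observation 1(a) it is reserved in $\mathrm{Run}(Y)$ before step $(0,i,j)$. Pairs are scanned by nonincreasing value, so
$$v_{ij}\le\max\{u_i,\pi_j\}. \tag{5}$$
Summing (5) over a matching gives $\mu(Y)\le5V$.

For the second bound, let $\alpha=\tau/(504K)$ and $W=\{i\in Y:u_i<\alpha\}$. If $|W|\le|Y|/2$, then $V\ge\alpha|Y|/2=\tau|Y|/(1008K)$, as required. Otherwise, Lemma 7(d) gives
$$f_\tau(W)>\tau|Y|/4. \tag{6}$$

For each item $j$ that contributes to $f_\tau(W)$, fix an edge $(i,j)$ attaining its term. Then $i\in W$ and $\delta_{ij}\ge\tau$. We group these edges by value.

- *Edges with $v_{ij}\ge\alpha$.* Here $v_{ij}>u_i$, so $v_{ij}\le\pi_j$ by (5). These edges contribute at most $4V$.
- *Edges with $v_{ij}<\alpha9^{-(K-1)}$.* Since $9^{K-1}\ge m$, they contribute at most $\alpha$.
- *Edges with $\alpha9^{-s}\le v_{ij}<\alpha9^{1-s}$, for a given $1\le s\le K-1$.* Here $w_{ij}\le v_{ij}/\tau\le9^{-s}$. For each $i\in W$, fewer than $9^s$ of its edges in this group lead to items open to it in round $s$, since otherwise $B_{is}$ would be worth at least $\alpha$. By Observation 1(a), the items of the remaining edges are reserved in $\mathrm{Run}(Y)$ by the end of pass $2s$, so there are fewer than $6\cdot9^s|Y|$ of them. The group thus has at most $7\cdot9^s|Y|$ edges and contributes at most $63\alpha|Y|$.

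Altogether,
$$f_\tau(W)\le4V+63K\alpha|Y|=4V+\tau|Y|/8.$$
With (6), this gives $\tau|Y|\le32V\le1008KV$. ∎
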